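# Dithered Permutation Based Finite Sample Inference for GARCH Models with Unknown Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ScoPe method of Csáji builds exact, distribution-free confidence regions for GARCH parameters, provided that the latent initial conditional variances are known. We remove this assumption. For a user-chosen tolerance $\delta$, we construct regions whose coverage probability is within $\delta$ of the nominal level, uniformly over all initial conditions, parameters and noise distributions. For stationary processes, a burn-in of $O(\log(n/\delta))$ observations suffices, so $\delta$ can be exponentially small in the sample size $n$. With a suitable statistic, the regions then shrink at rate $n^{-1/2}$ in every direction except that of scale, even for heavy-tailed or discrete noise. A trimmed version attains the smallest limit set that any distribution-free method can have. Finally, we prove that the tolerance cannot be zero: without known initial variances, every exact region is uninformative, even if exactness is required only for almost Gaussian noise.

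## 1 INTRODUCTION

Calm and turbulent periods alternate in many time series, financial returns being the best-known example. The ARCH model of Engle (1982) and the GARCH model of Bollerslev (1986) describe this through a recursion for the *conditional variance*. Their parameters are usually fitted by *quasi-maximum likelihood* (QML), and confidence regions are derived from the limiting distribution of the estimate (Berkes et al., 2003; Francq and Zakoïan, 2004). Such regions have no finite sample guarantees, and both the normal approximation and the ordinary bootstrap can fail under heavy tails (Hall and Yao, 2003).

The *ScoPe* method (Csáji, 2016), a relative of *Sign-Perturbed Sums* (Csáji et al., 2015), avoids these problems by permuting residuals. Its coverage is exact for every sample size and noise distribution. However, it assumes that the initial conditional variances are known, although they are never observed. Csáji expected the effect of violating this assumption to fade with the sample size, and also expected distant parameters to be excluded. Both expectations were left unproved.

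Later work in this line includes consistency theorems for linear regression (Szentpéteri and Csáji, 2024) and ARX systems (Carè et al., 2024), as well as exact regions for separable nonlinear models (Szentpéteri et al., 2026). In each case the noise can be reconstructed at the true parameter, which a hidden initial state prevents.

The general remedy for a nuisance parameter is to maximize the $p$-value over it (Dufour, 2006), or over a preliminary confidence set for it (Berger and Boos, 1994). In a similar spirit, Wang and Yu (2026) optimize over an initial GARCH variance in a known bounded interval. These devices control the error probability from one side only. In *linear* models, nuisance effects can often be eliminated: see Lei and Bickel (2021) for regression and Andrews et al. (2026) for the initial condition of an autoregression.

We prove three main results for GARCH models of arbitrary order.

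- *Dithered* residuals give coverage within $\delta$ of the nominal level, on both sides, with no knowledge of or bound on the initial variances (Theorem 2).
- The regions shrink at the parametric rate towards a ray of rescaled parameters. Half of this ray can be removed, and the other half cannot (Theorems 3 and 4).
- No informative method achieves $\delta=0$ (Theorem 5).

To our knowledge these results are new, but several ingredients are borrowed. Randomizing to obtain approximate exchangeability in total variation appears in Barber and Janson (2022). Calibrating Gaussian noise to a sensitivity bound is familiar from differential privacy (Dwork and Roth, 2014). Our preliminary bound follows the idea of Berger and Boos and uses an exceedance test like that of Rosenbaum (1954). Ruling out exact tests by analytic continuation goes back to Linnik (1968).

## 2 GARCH MODELS

For $p,q\ge1$, a GARCH$(p,q)$ process satisfies
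$$X_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\omega^*+\sum_{i=1}^p\alpha_i^*X_{t-i}^2+\sum_{j=1}^q\beta_j^*\sigma_{t-j}^2 .$$
A generic parameter is $\theta=(\omega,\alpha,\beta)$, with $\omega>0$ and $\alpha_i,\beta_j\ge0$. The true parameter is $\theta^*$ and the set of candidates is $\Theta$.

We observe $X_{1-p},\dots,X_n$, but not the *initial variances* $s\triangleq(\sigma_0^2,\dots,\sigma_{1-q}^2)$. Let $\mathcal F_t$ be generated by $s$, by $X_{1-p},\dots,X_0$ and by $\varepsilon_1,\dots,\varepsilon_t$. The usual normalization $\mathbb E\varepsilon_t=0$, $\mathbb E\varepsilon_t^2=1$ is imposed only where stated.

For each $\theta$ and $t\ge1$, we can compute
$$h_t\triangleq\omega+\sum_{i}\alpha_iX_{t-i}^2+\sum_j\beta_jh_{t-j},\qquad c_t\triangleq\sum_j\beta_jc_{t-j},\tag{1}$$
starting from $h_t=0$ and $c_t=1$ for $t\le0$. Then $h_t+xc_t$ is the conditional variance obtained when all initial variances equal $x$. We call the second recursion in (1) the *homogeneous* recursion.

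## 3 PERMUTATION BASED CONFIDENCE REGIONS

Fix integers $m>r>0$. Let $\pi_0$ be the identity, and let $\pi_1,\dots,\pi_{m-1}$ be independent uniform permutations of $N$ coordinates. For $e\in\mathbb R^N$ and a measurable statistic $T$, let $\mathcal R(T,e)$ be the position of $T(\pi_0e)$ in the increasing ordering of $T(\pi_0e),\dots,T(\pi_{m-1}e)$. Ties are broken by an independent uniform ordering of the $m$ indices. All this randomness is independent of the process and is shared by all candidates $\theta$. The basic fact is that
$$e\text{ exchangeable}\quad\Longrightarrow\quad \mathbb P\big(\mathcal R(T,e)\le m-r\big)=1-r/m.\tag{2}$$
Indeed, shuffling $e$ by a further uniform permutation preserves its law, and makes the $m$ compared vectors i.i.d. given the unshuffled $e$.

ScoPe accepts $\theta$ if $\mathcal R(T,e)\le m-r$, where $e$ is the residual vector at $\theta$. Its statistic is the squared norm of the Gaussian score along the trajectory generated by the given residuals.

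**Theorem 1** (Csáji, 2016). *If the noise is i.i.d., $\theta^*\in\Theta$ and the initial variances are known, then the ScoPe region contains $\theta^*$ with probability $1-r/m$.*

With wrong initial variances the residuals at $\theta^*$ are distorted, and (2) does not apply. Discarding early observations leaves two obstacles. The transient can last arbitrarily long, since $s$ is unbounded. Moreover, an arbitrarily small distortion can change a rank, for instance when the noise is discrete.

## 4 DITHERED RESIDUAL PERMUTATION

We overcome the first obstacle by bounding the transient from the data, and the second by masking what remains of it with artificial noise. We assume only the following.

**(A1)** *We have $\theta^*\in\Theta$, and $(\varepsilon_1,\dots,\varepsilon_n)$ is exchangeable given $\mathcal F_0$.*

Choose $\delta\in(0,1)$, put $k\triangleq\lceil\log_2(2/\delta)\rceil$, and choose integers $\ell\ge k$ and $b$ with $(q+1)\ell\le b<n$. Times $1,\dots,q\ell$ are called *early*, and times $b-\ell+1,\dots,b$ are called *late*. The last $N\triangleq n-b$ residuals will be permuted.

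Given $\theta$ and $x\ge0$, let
$$Z_t(x)\triangleq\frac{X_t^2}{h_t+xc_t}.$$
We say that $x$ is *rejected* if at least $k$ late values $Z_t(x)$ are strictly larger than all early values. Let $\hat x$ be the supremum of the values that are not rejected, with $\sup\emptyset=0$. Each comparison is a linear inequality in $x$, so $\hat x$ can be computed in finitely many steps. With the convention $\infty\cdot0=0$, define
$$\rho(\theta)\triangleq\hat x\max_{b-q<t\le b}\frac{c_t}{h_t},\qquad \tau(\theta)\triangleq\frac{\sqrt n\,\rho(\theta)}{\delta}.$$

Draw standard normal variables $\xi_{b+1},\dots,\xi_n$, independent of each other and of everything else. The *dithered residuals* are
$$\tilde\varepsilon_t(\theta)\triangleq\frac{X_t}{\sqrt{h_t(\theta)}}\exp\big(\tau(\theta)\xi_t\big),\qquad b<t\le n.$$
If $\rho(\theta)=\infty$, we set $\tilde\varepsilon(\theta)=0$, so that tie-breaking decides the rank.

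Let $T_\theta:\mathbb R^N\to\mathbb R$ be any statistic, which may depend measurably on the observations up to time $b$. One choice is the ScoPe statistic started at time $b$. The confidence region is
$$\widehat\Theta_n\triangleq\big\{\theta\in\Theta:\ \mathcal R(T_\theta,\tilde\varepsilon(\theta))\le m-r\big\}.$$

**Theorem 2.** *Under (A1), whatever the initial variances are,*
$$\Big|\,\mathbb P\big(\theta^*\in\widehat\Theta_n\big)-\Big(1-\frac rm\Big)\Big|\le\delta .$$
*If $\beta^*=0$, the coverage probability equals $1-r/m$.*

### Proof of Theorem 2

All quantities are evaluated at $\theta^*$. The transient $d_t\triangleq\sigma_t^2-h_t$ solves the homogeneous recursion with initial values $s$. Hence it is nonnegative and $\mathcal F_0$-measurable.

If $\beta^*=0$, then $c_t=d_t=0$ for $t\ge1$. Thus $\rho=0$ and $\tilde\varepsilon_t=\varepsilon_t$, and (2) applies given $\mathcal F_b$. From now on let $\beta^*\ne0$, so that every $c_t$ is positive.

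*Step 1: reduction to a scalar.* The identity
$$\frac{d_t}{c_t}=\sum_{j=1}^q\frac{\beta_j^*c_{t-j}}{c_t}\cdot\frac{d_{t-j}}{c_{t-j}}$$
expresses each ratio as a convex combination of the previous $q$ ratios. So the maximum of $d_t/c_t$ over a sliding window of length $q$ is nonincreasing. Let $M$ be its value on the window ending at $q\ell$. Then
$$d_t\le Mc_t\quad\text{for all }t>q\ell.\tag{3}$$
Moreover, for each $i\le\ell$ the window $\{q(i-1)+1,\dots,qi\}$ contains a first time $t_i$ with $d_{t_i}\ge Mc_{t_i}$. Both $M$ and these times are $\mathcal F_0$-measurable.

*Step 2: $M$ is rarely rejected.* By Step 1, $\varepsilon_{t_i}^2\le Z_{t_i}(M)$ for all $i$, while $\varepsilon_t^2\ge Z_t(M)$ for late $t$. If $M$ is rejected, then at least $k$ late values $\varepsilon_t^2$ strictly exceed all the $\varepsilon_{t_i}^2$.

Given $\mathcal F_0$, the $\ell$ late squares and the $\ell$ selected early squares are exchangeable. Order them with random tie-breaking. Rejection forces the $k$ largest to be late, an event of probability
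$$\prod_{i=0}^{k-1}\frac{\ell-i}{2\ell-i}\le2^{-k}\le\frac\delta2 .$$
Hence $G\triangleq\{M\le\hat x\}$ has probability at least $1-\delta/2$.

For $t>b$ we have $h_t\ge\sum_j\beta_j^*h_{t-j}$, so $c_t/h_t$ is at most the largest of its $q$ predecessors. Together with (3), this gives
$$1\le\sigma_t^2/h_t\le1+\rho\qquad\text{on }G,\text{ for all }t>b.\tag{4}$$

*Step 3: the dither hides the transient.* Put $e_t\triangleq\varepsilon_t\exp(\tau\xi_t)$ for $t>b$, with $e=0$ if $\rho=\infty$. Given $\mathcal F_b$, both $\tau$ and $T_{\theta^*}$ are fixed and $e$ is exchangeable. By (2), using $e$ in place of $\tilde\varepsilon$ would give coverage exactly $1-r/m$.

Now condition on $\mathcal F_n$ and suppose that $G$ occurs. If $\rho\in\{0,\infty\}$, then $\tilde\varepsilon=e$. Otherwise,
$$\tilde\varepsilon_t=\varepsilon_t\exp(\Delta_t+\tau\xi_t),\qquad \Delta_t\triangleq\tfrac12\log(\sigma_t^2/h_t)\in[0,\rho/2].$$
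Thus $\tilde\varepsilon$ and $e$ are images of $\mathcal N(\Delta,\tau^2I)$ and $\mathcal N(0,\tau^2I)$ under the same map. The total variation distance of their conditional laws is at most
$$\frac{\|\Delta\|}{\sqrt{2\pi}\,\tau}\le\frac{\delta}{2\sqrt{2\pi}}<\frac\delta5 .$$
The coverage error is therefore at most $\mathbb P(G^c)+\delta/5\le0.7\,\delta$. $\Box$

We add some remarks.

(i) The bound has no unknown constants. It covers discrete, skewed and heavy-tailed noise, as well as explosive processes.

(ii) Coverage of at least $\gamma$ is guaranteed by choosing $1-r/m\ge\gamma+\delta$.

(iii) If the initial variances are known, we can use them in (1) and take $b=0$, $\rho=0$. This recovers ScoPe and Theorem 1.

(iv) With the ScoPe statistic, the reference value vanishes at the roots of the dithered score. We do not claim that the QML estimate itself is always included.

(v) Where $\rho(\theta)$ is large, the decision carries little information. Lemma 1 below shows that a short burn-in makes $\rho$ uniformly negligible for stationary processes.

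## 5 ASYMPTOTICS OF THE REGIONS

A coverage guarantee is useful only if wrong parameters are excluded. One direction is special. Define
$$\theta_\lambda\triangleq(\lambda\omega^*,\lambda\alpha^*,\beta^*),\qquad \mathcal L\triangleq\{\theta_\lambda:\lambda>0\},\qquad\mathcal L_+\triangleq\{\theta_\lambda:\lambda\ge1\}.$$
Apart from the transient, the residuals at $\theta_\lambda$ are $\varepsilon_t/\sqrt\lambda$, which are again exchangeable. The same scale ambiguity is known from rank estimation (Andrews, 2012). In an ARCH model, (2) shows that ScoPe includes each $\theta_\lambda\in\Theta$ with probability $1-r/m$, however far it is from $\theta^*$. The natural target is therefore $\mathcal L$.

We use a statistic of the integrated conditional moment type (Bierens, 1982); see Velasco (2022) for estimation from residual dependence. For $e\in\mathbb R^N$, put $v_t=e_t^2/(1+e_t^2)$, let $\bar v$ be the mean of these values, and set $v_t=0$ for $t\le0$. Define
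$$T(e)\triangleq\frac1{N^2}\sum_{t,u=1}^N(v_t-\bar v)(v_u-\bar v)\exp\Big(\sum_{j\ge1}4^{-j}v_{t-j}v_{u-j}\Big).\tag{5}$$

Write $\mathcal A(z)=\sum_i\alpha_iz^i$ and $\mathcal B(z)=1-\sum_j\beta_jz^j$, with a star for their values at $\theta^*$. We assume the following.

**(B1)** *The noise is i.i.d. and $\varepsilon_0^2$ is not a.s. constant. The process is strictly stationary and causal, and $\mathbb E|X_0|^a<\infty$ for some $a\in(0,1]$.*

**(B2)** *All coordinates of $\theta^*$ are positive, and $\mathcal A^*$ and $\mathcal B^*$ are coprime.*

**(B3)** *The set $\Theta$ is compact and contains $\theta^*$, and $\bar\beta\triangleq\max_\Theta\sum_j\beta_j<1$.*

**(B4)** *The integers $m,r$ are fixed, while $\delta,\ell,b$ may depend on $n$ and satisfy*
$$\ell\to\infty,\qquad\limsup\frac k\ell<\mathbb P(\varepsilon_0\ne0),\qquad(q+1)\ell+\frac{q\log(n^2/\delta)}{\log(1/\bar\beta)}\le b\le\frac n2 .$$

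The fractional moment in (B1) is automatic for noise with finite variance (Berkes et al., 2003). If $\mathbb P(\varepsilon_0=0)<1/2$, we may take $\ell=2k+\lceil\log n\rceil$ and $b=O(\log(n/\delta))$; otherwise the factor $2$ is replaced by a larger constant. In particular, $\delta=e^{-cn}$ is allowed for small $c>0$.

**Theorem 3.** *Under (B1)–(B4), the region built with statistic (5) satisfies*
$$\sup_{\theta\in\widehat\Theta_n}\operatorname{dist}(\theta,\mathcal L)=O_P(n^{-1/2}).$$

Such suprema are understood in outer probability, and $C$ denotes constants that may change from line to line. The proof uses the stationary filter
$$H_t(\theta)\triangleq\frac{\omega}{\mathcal B(1)}+\sum_{j\ge1}\psi_jX_{t-j}^2,\qquad\sum_j\psi_jz^j\triangleq\frac{\mathcal A(z)}{\mathcal B(z)}.$$
On compact parameter sets with $\sum_j\beta_j<1$, we have $0\le\psi_j\le C\varrho^j$ for some $\varrho<1$, so the series a.s. converges uniformly. Also $H_t(\theta^*)=\sigma_t^2$, since their difference is a stationary solution of the stable homogeneous recursion. Hence $H_t(\theta_\lambda)=\lambda\sigma_t^2$. Put
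$$\zeta_t\triangleq X_t^2/H_t,\qquad V_t\triangleq\zeta_t/(1+\zeta_t).$$

**Lemma 1.** *Under (B1)–(B4), $\sup_\Theta\rho=O_P(\delta/n^2)$. With probability tending to one, $\tilde\varepsilon_t^2(\theta)=\zeta_t(\theta)\exp(o_P(1/n))$, uniformly in $\theta\in\Theta$ and $b<t\le n$.*

*Proof.* By induction $c_t$ is nonincreasing, and so $c_{t+q}\le\bar\beta c_t$. Thus
$$c_t\le\bar\beta^{(t-u)/q-1}c_u\qquad(t\ge u\ge0).\tag{6}$$
If $\beta=0$, then $\rho=0$. Otherwise let $A\triangleq\max_{1\le u\le q\ell}X_u^2/c_u$. By (6), (B4) and $h_t\ge\min_\Theta\omega$, every late $t$ satisfies
$$\frac{Ac_t}{h_t}\le W_n\triangleq\frac{C\delta}{n^2}\sum_{u\le q\ell}\bar\beta^{(q\ell-u)/q}X_u^2 .$$
The variable $W_n$ does not depend on $\theta$, and it is $O_P(\delta/n^2)$ by stationarity.

Call $t$ *good* if $X_t^2\ge z_0\sup_\Theta H_t$. Choose $z_0>0$ so small that this has probability greater than $\limsup k/\ell$. By the ergodic theorem, with probability tending to one there are at least $k$ good late times and $W_n\le z_0/2$.

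On this event, take $x>2A/z_0$. Since $h_t\le H_t$, every good late $t$ and every early $u$ satisfy
$$Z_t(x)\ge\frac{z_0}{1+xc_t/h_t}>\frac Ax\ge Z_u(x).$$
So $x$ is rejected. Hence $\hat x\le2A/z_0$, and $\rho\le2W_n/z_0$ once $\ell\ge q$.

It follows that $\sup_\Theta\tau\cdot\max_t|\xi_t|=O_P(n^{-3/2}\sqrt{\log n})$. Finally, $0\le H_t-h_t\le c_t\max_{0\le j<q}H_{-j}$, which is uniformly $O_P(n^{-2})$ for $t>b$ by (6). $\Box$

Next we write (5) as a squared norm. The map $\Phi(y)\triangleq(y^{\otimes j}/\sqrt{j!})_{j\ge0}$ sends square-summable sequences into a separable Hilbert space, and $\langle\Phi(y),\Phi(y')\rangle=e^{\langle y,y'\rangle}$. It is smooth, and it and its first two derivatives are bounded on the unit ball. We have $T(e)=\|S(v)\|^2$, where
$$S(v)\triangleq\frac1N\sum_{t=1}^N(v_t-\bar v)\Phi(y_t),\qquad y_t\triangleq(2^{-j}v_{t-j})_{j\ge1}.$$
Let dots denote derivatives along a smooth curve in $[0,1]^N$. The product rule and the summability of $2^{-j}$ give
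$$\|S(v)-S(v')\|\le\frac CN\sum_t|v_t-v_t'|,\qquad\|\ddot S\|\le\frac CN\sum_t\big(|\ddot v_t|+\dot v_t^2\big).\tag{7}$$
Both right-hand sides are invariant under permutations of the indices.

The orthogonal projections of the points of $\Theta$ onto the line containing $\mathcal L$ lie in a compact segment $\Gamma\subset\mathcal L$. Let $K$ be a closed neighborhood of $\Gamma$ of radius $\eta_0$, small enough that all coordinates are positive and $\sum_j\beta_j<1$ on $K$.

A standard argument of QML theory bounds the derivatives on $K$. Each $\psi_j$ is a polynomial in $\theta$ of degree at most $j$ with nonnegative coefficients. So its first and second partial derivatives are at most $Cj^2\psi_j$ on $K$. Furthermore,
$$\psi_jX_{-j}^2/H_0\le\min\{1,C\varrho^jX_{-j}^2\}\le(C\varrho^jX_{-j}^2)^{a/4}.$$
By Minkowski's inequality, $\sup_K(\|\nabla H_0\|+\|\nabla^2H_0\|)/H_0$ is square integrable. Since $\nabla V_0=-V_0(1-V_0)\nabla H_0/H_0$, we obtain
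$$\mathbb E\sup_K\big(\|\nabla V_0\|^2+\|\nabla^2V_0\|\big)<\infty.\tag{8}$$

Let $\Phi_0\triangleq\Phi((2^{-j}V_{-j})_{j\ge1})$ and $\mu(\theta)\triangleq\operatorname{Cov}(V_0,\Phi_0)$. By dominated convergence, $\mu$ is continuous on $\Theta\cup K$ and has bounded, continuous second derivatives on $K$.

**Lemma 2.** *Under (B1)–(B3), $\mu$ vanishes on $\mathcal L$, and there is $\kappa>0$ such that $\|\mu(\theta)\|\ge\kappa\operatorname{dist}(\theta,\mathcal L)$ for all $\theta\in\Theta$.*

*Proof.* We first show that, for every $\theta\in\Theta\cup K$, past residuals determine past squared observations. Padding the coefficients with zeros, we have
$$H_t=\omega+\sum_{i\le p\vee q}(\alpha_i\zeta_{t-i}+\beta_i)H_{t-i}.$$
Start this recursion from zero at an increasingly remote time. The solutions increase to a stationary solution $\underline H_t\le H_t$, which is a function of $(\zeta_u)_{u<t}$. The variables $J_t\triangleq1-\underline H_t/H_t\in[0,1]$ satisfy
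$$J_t\le(1-\omega/H_t)\max_{i\le p\vee q}J_{t-i}.$$
Their maximum over a sliding window of length $p\vee q$ is nonincreasing, and it strictly decreases within $p\vee q$ steps unless it is zero. Stationarity forces it to be zero. Hence $X_t^2=\zeta_t\underline H_t$, as required.

Up to nonzero factors, the coordinates of $\Phi_0$ include all monomials in $V_{-1},V_{-2},\dots$. By the Stone–Weierstrass theorem, we obtain:

(a) *An integrable function of $(X_t^2)_{t<0}$ that is uncorrelated with $\Phi_0$ is a.s. constant.*

We also need a standard identifiability fact:

(b) *If $a_0+\sum_{j\ge1}a_jX_{-j}^2=0$ a.s., with geometrically decaying coefficients, then all $a_j$ vanish.*

Indeed, the first $j\ge1$ with $a_j\ne0$ would make $\varepsilon_{-j}^2$ a function of earlier noise, contrary to (B1).

The function $\Psi(x)\triangleq\mathbb E[x\varepsilon_0^2/(1+x\varepsilon_0^2)]$ is strictly increasing, and conditioning on the past gives $\mu=\operatorname{Cov}(\Psi(\sigma_0^2/H_0),\Phi_0)$. By (a), $\mu(\theta)=0$ if and only if $H_0(\theta)=H_0(\theta_\lambda)$ a.s. for some $\lambda>0$. By (b), this implies $\mathcal A\mathcal B^*=\lambda\mathcal A^*\mathcal B$. By (B2), $\mathcal B^*$ has degree $q$ and divides $\mathcal B$, so $\mathcal B=\mathcal B^*$ and then $\theta=\theta_\lambda$. Thus $\mu$ vanishes exactly on $\mathcal L$.

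At $\theta_\lambda$, the variable $V_0$ is independent of the past. A directional derivative of $\mu$ there is therefore
$$\dot\mu=-\mathbb E[V_0(1-V_0)]\operatorname{Cov}(\dot H_0/H_0,\Phi_0).$$
Suppose that $\dot\mu=0$. Then $\dot H_0/H_0$ is constant by (a). Along $(\lambda\omega^*,\lambda\alpha^*,0)$ this ratio equals one, so after subtracting a multiple of that direction we have $\dot H_0=0$. By (b), $\dot{\mathcal A}\mathcal B^*=\lambda\mathcal A^*\dot{\mathcal B}$. Thus $\mathcal B^*$ divides $\dot{\mathcal B}$, which has degree at most $q$ and vanishes at zero. This gives $\dot{\mathcal B}=0$, then $\dot{\mathcal A}=0$ and $\dot\omega=0$.

So the derivative of $\mu$ is injective on the orthogonal complement of the direction of $\mathcal L$. By compactness, it is bounded below there uniformly on $\Gamma$. Taylor's formula proves the inequality near $\Gamma$, and continuity and compactness prove it on the rest of $\Theta$. $\Box$

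### Proof of Theorem 3

Write $V=(V_{b+1},\dots,V_n)$, and define $\mathcal E_0(\theta)\triangleq S(V)-\mu(\theta)$ and $\mathcal E_i(\theta)\triangleq S(\pi_iV)$ for $i\ge1$. We bound these errors on $\Gamma$, then globally, and then near $\Gamma$.

*Step 1: on the ray.* If $v_1,\dots,v_N$ are i.i.d. in $[0,1]$, then
$$S(v)=\frac1N\sum_t(v_t-\mathbb Ev_1)\Phi(y_t)-(\bar v-\mathbb Ev_1)\,\frac1N\sum_t\Phi(y_t).$$
The first term and $\bar v-\mathbb Ev_1$ are averages of bounded martingale differences. Hence
$$\mathbb E\|S(v)\|\le C/\sqrt N,\tag{9}$$
with a universal constant.

On $\Gamma$ we have $V_t=\varepsilon_t^2/(\varepsilon_t^2+\lambda)$. The $\lambda$-derivatives of the two averages are again averages of bounded martingale differences. Bounding each supremum by an endpoint value plus the integral of the norm of the derivative, we get
$$\sup_\Gamma\|\mathcal E_i\|=O_P(n^{-1/2}).\tag{10}$$
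This holds for every $i$, because permuted i.i.d. noise is i.i.d.

*Step 2: uniform convergence.* Fix $v\in[0,1]^N$, with empirical distribution function $F$ and quantile function $Q$. Let $U_1,\dots,U_N$ be i.i.d. uniform on $(0,1)$, with ranks $R_t$. The vector $(Q(R_t/N))_t$ is a uniform permutation of $v$. The vector $(Q(U_t))_t$ is i.i.d.; call its empirical distribution function $\hat F$. The two vectors are similarly ordered, so
$$\mathbb E\frac1N\sum_t|Q(U_t)-Q(R_t/N)|=\mathbb E\int_0^1|\hat F-F|\le\frac1{2\sqrt N}.$$
By (7) and (9), $\mathbb E\|S(\pi_iv)\|\le C/\sqrt N$ for $i\ge1$, uniformly in $v$. Thus $\mathcal E_i(\theta)\to0$ in probability for each $\theta$. For $i=0$ the same follows from the ergodic theorem, since padding with zeros changes $S$ by $O(1/N)$.

Let $w_t(\eta)$ be the modulus of continuity of $V_t$ on $\Theta\cup K$. By (7), the modulus of $S(\pi_iV)$ is at most $CN^{-1}\sum_tw_t(\eta)$. Also $\mathbb Ew_0(\eta)\to0$ as $\eta\to0$, by bounded convergence. A finite covering now yields
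$$\epsilon_n\triangleq\max_i\sup_{\Theta\cup K}\|\mathcal E_i\|=o_P(1).\tag{11}$$

*Step 3: near the ray.* By (7) and (8), the second derivatives of all $\mathcal E_i$ in unit directions are bounded on $K$ by some $\Lambda_n=O_P(1)$. By Taylor's formula, their first derivatives on $\Gamma$ are at most $2\epsilon_n/\eta+\Lambda_n\eta/2$ for every $\eta\in(0,\eta_0]$. So these are uniformly $o_P(1)$.

Write $D=\operatorname{dist}(\theta,\mathcal L)$. Expanding at the projection of $\theta$ and using (10), we obtain
$$\max_i\|\mathcal E_i(\theta)\|\le O_P(n^{-1/2})+o_P(1)D+O_P(1)D^2,\tag{12}$$
uniformly over $\theta\in\Theta$ with $D\le\eta_0$.

*Step 4: conclusion.* If $\theta\in\widehat\Theta_n$, then $T(\tilde\varepsilon)\le T(\pi_i\tilde\varepsilon)$ for some $i\ge1$. Lemmas 1 and 2, together with (7), give
$$\kappa D\le\|\mu(\theta)\|\le2\max_i\|\mathcal E_i(\theta)\|+o_P(1/n),$$
uniformly on $\widehat\Theta_n$. By (11), $D=o_P(1)$ uniformly on $\widehat\Theta_n$. Then (12) gives $(\kappa-o_P(1))D\le O_P(n^{-1/2})$. $\Box$

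The normalization of the noise allows us to remove half of the ray. Put $L\triangleq(2N/\log(4/\delta))^{1/4}$, and let $\widehat\Theta_n^+$ consist of those $\theta\in\widehat\Theta_n$ for which
$$\frac1N\sum_{t=b+1}^n\min\Big\{L,\frac{X_t^2}{(1+\rho)h_t}\Big\}\le1+\frac1L.\tag{13}$$

**Theorem 4.** *Let $\theta^*\in\Theta$, and let $\varepsilon_1,\dots,\varepsilon_n$ be i.i.d. and independent of $\mathcal F_0$, with zero mean and unit variance.*

*(a) The coverage probability of $\widehat\Theta_n^+$ is within $\delta$ of $1-r/m$.*

*(b) In the setting of Theorem 3, if $\log(1/\delta)=o(n)$, then $\sup_{\theta\in\widehat\Theta_n^+}\operatorname{dist}(\theta,\mathcal L_+)\to0$ in probability.*

*(c) Suppose a region has coverage at least $\gamma$ for all parameters in $\Theta$, all initial values and all such noise. Then it contains each point of $\mathcal L_+\cap\Theta$ with probability at least $\gamma$.*

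### Proof of Theorem 4

(a) On $G$, the summands of (13) at $\theta^*$ are at most $\min\{L,\varepsilon_t^2\}$, by (4). By Hoeffding's inequality, the probability that $G$ occurs and (13) fails is at most $\exp(-2N/L^4)=\delta/4$. In the proof of Theorem 2, the event $G^c$ was already counted in full. The total error is thus at most $0.95\,\delta$.

(b) Fix $\eta>0$ and let $\Theta_\eta\triangleq\{\theta\in\Theta:\operatorname{dist}(\theta,\mathcal L_+)\ge\eta\}$. There is $\lambda_0<1$ such that $\lambda\le\lambda_0$ on $\Theta_\eta\cap\mathcal L$. Choose $L_0$ with $\mathbb E\min\{L_0,\varepsilon_0^2/\lambda_0\}>1$. By continuity, $\mathbb E\min\{L_0,\zeta_0(\theta)\}$ exceeds a constant greater than one on a relatively open neighborhood $U$ of $\Theta_\eta\cap\mathcal L$.

The corresponding sample means converge uniformly, by the covering argument used for (11). Since $L\to\infty$, Lemma 1 shows that (13) fails throughout $U$ with probability tending to one. The compact set $\Theta_\eta\setminus U$ is at positive distance from $\mathcal L$, so Theorem 3 excludes it.

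(c) This is the argument of Bahadur and Savage (1956). For $\lambda>1$, the same data are generated by $\theta_\lambda$, initial variances $\lambda s$ and noise $\varepsilon_t/\sqrt\lambda$, whose variance is below one. Replace each noise term, independently with probability $\eta$, by a symmetric two-point variable chosen to restore unit variance. The modified model has coverage at least $\gamma$ for $\theta_\lambda$, and its data law is within $n\eta$ of the original in total variation. Let $\eta\to0$. $\Box$

## 6 LIMITS OF EXACT INFERENCE

It remains to ask whether some other method could achieve $\delta=0$. We allow any randomized region $\mathcal C$ for which the probability of including a given $\theta$ is a measurable function of the data. Let $\mathcal G_\eta$ be the set of symmetric, unit variance densities whose ratio to the standard normal density lies in $[1-\eta,1+\eta]$.

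**Theorem 5.** *Fix $n$, the values $X_{1-p},\dots,X_0$, a parameter $\theta$ with $\beta\ne0$, a nonempty open set $O\subset(0,\infty)^q$, and $\eta>0$. Suppose that $\mathbb P(\theta\in\mathcal C)=\gamma$ whenever the data are generated by $\theta$, initial variances in $O$ and i.i.d. noise with density in $\mathcal G_\eta$.*

*Then $\mathbb P(\theta\in\mathcal C)=\gamma$ also when the data are generated by any other parameter, with any initial variances and i.i.d. noise having any symmetric density.*

In other words, an exact region includes $\theta$ just as often when it is false as when it is true. The reason is a completeness property of the model.

Put $u_t=\log X_t^2$, and regard $\sigma_t^2$, computed with $\theta$, as a function of $s$ and $u_1,\dots,u_{t-1}$. For bounded measurable $\phi$ and real $g\in L^1(\mathbb R)$, define
$$I(s,g)\triangleq\int_{\mathbb R^n}\phi(u)\prod_{t=1}^ng(u_t-\log\sigma_t^2)\,du .$$
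If $g$ is the density of $\log\varepsilon_t^2$, this is the expectation of $\phi$. Integrating in the order $u_n,\dots,u_1$ shows that $I(s,\cdot)$ is the diagonal of a bounded $n$-linear form on $L^1$. Moreover, $I$ is jointly continuous, because translation is continuous in $L^1$ and $\log\sigma_t^2$ is Lipschitz in $s$, uniformly in $u$.

**Lemma 3.** *Let $\beta_q>0$. If $I(s,g)=0$ for all $s$ in a nonempty open set $O\subset(0,\infty)^q$ and all $g\in L^1$, then $\phi=0$ almost everywhere.*

*Proof.* We use induction on $n$, for all presample values and open sets simultaneously. The case $n=1$ is immediate, so let $n\ge2$.

Let $\mathcal W$ be the space of real functions with smooth, compactly supported Fourier transforms. It is dense in $L^1$. By the Paley–Wiener theorem, each $g\in\mathcal W$ is entire and satisfies, for some $B$ and $C$,
$$|g(z)|\le C(1+|z|^2)^{-1}e^{B|\operatorname{Im}z|}.\tag{14}$$

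*Step 1: complex initial variances.* Fix $s\in O$ and vary only its last coordinate. This coordinate enters the recursion only through $x\triangleq\sigma_1^2$, which then ranges over an open interval around its original value $x_0$. For $t\ge2$,
$$\sigma_t^2=a_t+b_tx,$$
where $a_t\ge\omega$ depends on $u_1,\dots,u_{t-1}$, and $b_t\ge0$ is a constant.

Let $\kappa\triangleq\omega/(2\max\{1,b_2,\dots,b_n\})$ and $\mathcal D\triangleq\{x\in\mathbb C:\operatorname{Re}x>-\kappa\}$. On $\mathcal D$ we have $\operatorname{Re}(1+b_tx/a_t)\ge1/2$. Hence the principal value of $\log(1+b_tx/a_t)$ is holomorphic on $\mathcal D$, and is bounded on compact subsets uniformly in $u$. For $g\in\mathcal W$, define
$$P_g(u_1,x)\triangleq\int\phi(u)\prod_{t=2}^ng\big(u_t-\log(a_t+b_tx)\big)\,du_2\cdots du_n,$$
$$F_g(w,x)\triangleq\int g(u_1-w)P_g(u_1,x)\,du_1 .$$
By (14), the first integrand is dominated, locally uniformly in $x$, by a multiple of $\prod_{t\ge2}(1+(u_t-\log a_t)^2)^{-1}$. This product has integral $\pi^{n-1}$. So $P_g$ is holomorphic in $x$ and locally bounded uniformly in $u_1$, and $F_g$ is holomorphic on $\mathbb C\times\mathcal D$.

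*Step 2: circling the origin.* By hypothesis, $F_g(w,e^w)=0$ for real $w$ near $\log x_0$. This function of $w$ is holomorphic on the connected open set
$$\{|\operatorname{Im}w|<\pi/2\}\cup\{\operatorname{Re}w<\log\kappa\},$$
so it vanishes there. For real $x\in(0,\kappa)$, it follows that
$$F_g(w_j,x)=0,\qquad w_j\triangleq\log x+2\pi\mathrm ij,\quad j=1,2,\dots$$

By (14), $e^{\mathrm iBw}F_g(w,x)$ is bounded on the upper half-plane. The zeros of a nonzero bounded holomorphic function on that half-plane satisfy the Blaschke condition
$$\sum_j\frac{\operatorname{Im}w_j}{1+|w_j|^2}<\infty$$
(Garnett, 1981, Chapter II). For our zeros the sum diverges. Hence $F_g(\cdot,x)\equiv0$ for $x\in(0,\kappa)$, and by analyticity in $x$ also for $x=x_0$. Writing $P_g$ for $P_g(\cdot,x_0)$, we have shown that
$$\int g(u_1-w)P_g(u_1)\,du_1=0\qquad(w\in\mathbb R,\ g\in\mathcal W).\tag{15}$$

*Step 3: deconvolution.* Let $f,g\in\mathcal W$, and choose $\chi\in\mathcal W$ with $\hat\chi=1$ near the support of $\hat f$. For $\lambda>\|\hat g\|_\infty$, the Fourier transform of $g_\lambda\triangleq g+\lambda\chi$ has no zeros near that support. Thus $f$ is the convolution of $g_\lambda$ with a Schwartz function. Applying (15) to $g_\lambda$ and using Fubini's theorem gives $\int fP_{g_\lambda}=0$.

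This integral is a polynomial in $\lambda$, so it also vanishes at $\lambda=0$. Since $f\in\mathcal W$ was arbitrary, $P_g(u_1)=0$ for almost every $u_1$.

*Step 4: induction.* For fixed $u_1$, the value $P_g(u_1)$ is the functional $I$ of $\phi(u_1,\cdot)$ in the model started one step later. Its initial variances are $s'=(\sigma_1^2,\dots,\sigma_{2-q}^2)$. Since $\beta_q>0$, the affine map $s\mapsto s'$ is invertible and sends $O$ onto an open set.

Apply Step 3 to a countable subset of $O\times\mathcal W$ that is dense in $O\times L^1$. By continuity, for almost every $u_1$ the shifted functional vanishes for all these $s'$ and all $g\in L^1$. The induction hypothesis gives $\phi(u_1,\cdot)=0$ almost everywhere. $\Box$

### Proof of Theorem 5

By lowering $q$ and projecting $O$, we may assume that $\beta_q>0$. Let $\phi(u)+\gamma$ be the probability of including $\theta$, averaged over the $2^n$ sign patterns of $X_1,\dots,X_n$. For symmetric noise with a density, these signs are uniform and independent of $u$. So $\mathbb P(\theta\in\mathcal C)=\gamma+\mathbb E\phi(u)$ in every model of the theorem, and $u$ has a density in each of them. It suffices to verify the hypothesis of Lemma 3.

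Fix $s\in O$, and let $g_0$ be the positive continuous density of $\log\varepsilon_t^2$ under Gaussian noise. Let $\chi$ be continuous and compactly supported, with
$$\int\chi(u)\,du=\int e^u\chi(u)\,du=0 .$$
For small $|\lambda|$, the function $g_0+\lambda\chi$ corresponds to a member of $\mathcal G_\eta$. Thus the polynomial $\lambda\mapsto I(s,g_0+\lambda\chi)$ vanishes identically.

As in Hoeffding (1977), the moment constraint disappears on taking closures. Fix a continuous, compactly supported $\chi_0$ with $\int\chi_0=0\ne\int e^u\chi_0$. Adding a multiple of $\chi_0(\cdot-j)$, of $L^1$ norm $O(e^{-j})$, cancels any given value of $\int e^u\chi$. Hence the admissible functions $\chi$ are dense among the integrable functions with zero integral.

Therefore $I(s,g)=0$ whenever $\int g=1$. By homogeneity and continuity, this extends to all $g\in L^1$, and Lemma 3 applies. $\Box$

The conclusion is stable. With $n$ fixed, suppose a sequence of regions has coverage tending to $\gamma$ in every null model of Theorem 5. By the same proof, every weak-$*$ limit point of the corresponding functions $\phi$ is zero. The inclusion probability then tends to $\gamma$ under each alternative of the theorem. Any method must therefore use more and more data if it is to remain informative as $\delta\to0$.

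## 7 CONCLUSIONS

Known initial variances are not needed for finite sample, distribution-free inference in GARCH models. Dithering gives coverage within any positive tolerance of the nominal level, uniformly over initial conditions, parameters and noise laws. For stationary processes, a logarithmic burn-in suffices and the regions shrink at the parametric rate, up to scale. Exact coverage, in contrast, becomes incompatible with informative regions as soon as the initial variances range over an open set.

We have not determined the optimal dependence of the required sample size on $\delta$. Also, Theorem 5 concerns exactness for each initial value, and does not address exactness only on average over the stationary law. These questions, and a numerical study of the method, remain for future work.

### References

Andrews, B. (2012). Rank-based estimation for GARCH processes. *Econometric Theory*, 28.

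Andrews, D. W. K., Li, M., and Zheng, Y. (2026). Initial-condition-robust inference in autoregressive models. arXiv:2602.09382.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics*, 50.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, 89.

Berkes, I., Horváth, L., and Kokoszka, P. (2003). GARCH processes: structure and estimation. *Bernoulli*, 9.

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics*, 20.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics*, 31.

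Carè, A., Weyer, E., Csáji, B. Cs., and Campi, M. C. (2024). Signed-Perturbed Sums estimation of ARX systems: exact coverage and strong consistency. arXiv:2402.11528.

Csáji, B. Cs. (2016). Score permutation based finite sample inference for generalized autoregressive conditional heteroskedasticity (GARCH) models. *AISTATS*, PMLR 51, 296–304. arXiv:1807.08390.

Csáji, B. Cs., Campi, M. C., and Weyer, E. (2015). Sign-Perturbed Sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Transactions on Signal Processing*, 63.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. *Journal of Econometrics*, 133.

Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*. Now Publishers.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50.

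Francq, C. and Zakoïan, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli*, 10.

Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press.

Hall, P. and Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed errors. *Econometrica*, 71.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Annals of Statistics*, 5.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika*, 108.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Rosenbaum, S. (1954). Tables for a nonparametric test of location. *Annals of Mathematical Statistics*, 25.

Szentpéteri, Sz. and Csáji, B. Cs. (2024). Finite-sample identification of linear regression models with Residual-Permuted Sums. arXiv:2406.05440.

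Szentpéteri, Sz., Kovács, P., and Csáji, B. Cs. (2026). Non-asymptotic confidence regions for separable nonlinear models. arXiv:2610.39549.

Velasco, C. (2022). Estimation of time series models using residuals dependence measures. *Annals of Statistics*, 50.

Wang, R. and Yu, J. (2026). E-backtesting Expected Shortfall without Value-at-Risk forecasts under time-series models. arXiv:2610.17681.
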